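# Extremal Influences of the Monotone Boolean Functions of Consensus Maximisation

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based methods for consensus maximisation (MaxCon) score each data point by how often it decides the feasibility of a random subset. We ask how much influence a data set can carry in total, and answer exactly for quasiconvex residuals. For every model dimension $p$ and every sampling probability, the maximum is attained by data with no structure at all. Under uniform sampling it equals the total influence of majority on $2p+1$ bits, about $2\sqrt{p/\pi}$, however many points there are. We also show that influence cannot be spread thinly. If feasible and infeasible samples are both common, some point has influence $\Omega(1/p^2)$. For linear regression with slack in the tolerance this improves to $\Omega(1/(p\log p))$, which is optimal up to the logarithm. Finally, $2^{O(\sqrt p/\delta)}$ fixed points decide the feasibility of all but a fraction $\delta$ of the subsets, and this exponent is tight.

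## 1. Introduction

Consensus maximisation fits a model to $n$ data points by making as many residuals as possible fall within a tolerance $\epsilon$:

$$\max_{\theta\in\Theta}\ \big|\{i:\ r_i(\theta)\le\epsilon\}\big|.$$

Tennakoon et al. [1] encode a subset of the data as a bit-vector $x\in\{0,1\}^n$ and study the monotone Boolean function (MBF) that reports whether the subset is infeasible. They compute its influences for "ideal" data, and their algorithm repeatedly discards a point of large influence. We use the same function without assuming that the data are ideal. Throughout, we identify $x$ with the subset it encodes.

**Definition 1.1 (MaxCon function).** Let $\Theta\subseteq\mathbb R^p$ be non-empty and convex, with $p\ge1$. Let the residuals be quasiconvex, so that each set $K_i=\{\theta\in\Theta:r_i(\theta)\le\epsilon\}$ is convex. Put $f(x)=0$ if the sets $K_i$, $i\in x$, have a common point, and $f(x)=1$ otherwise. We call $f$ a *MaxCon function of dimension $p$*. Its *number of outliers* is $n$ minus the size of a largest feasible subset.

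The main example is linear regression, where $\Theta=\mathbb R^p$ and $r_i(\theta)=|a_i^\top\theta-b_i|$.

The influences are the signal that such an algorithm has to measure. It is therefore natural to ask how large their sum can be, and over how many points it can be spread. Our answers do not depend on $n$ and need no general position assumption. The contributions are:

1. We determine the exact maximum of the total influence, for every dimension, sampling probability and lower bound on the number of outliers (Theorem 3.1).
2. We prove that a MaxCon function that is not nearly constant has a point whose influence is at least inverse polynomial in $p$ (Theorem 3.2).
3. We determine, up to a constant in the exponent, how many points are needed to approximate a MaxCon function (Theorem 3.3).

## 2. Background

### 2.1 Influences under the Bernoulli measure

Fix $q\in(0,1)$, and let $x$ contain each point independently with probability $q$. Write $x^{\oplus i}$ for $x$ with bit $i$ flipped, and set

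$$P=\Pr[f(x)=1],\qquad \mathrm{Inf}_i=\Pr[f(x)\ne f(x^{\oplus i})],\qquad I=\sum_{i=1}^n\mathrm{Inf}_i .$$

We call $I$ the *total influence*. For an MBF, the Margulis–Russo formula [5] gives $I=dP/dq$.

### 2.2 What the size of a basis gives

By Helly's theorem, every minimal infeasible subset has at most $p+1$ points. At $q=1/2$ this alone gives $I\le p+1$ [6].

No argument using only that property can improve the order. Consider the tribes function, whose minimal infeasible sets are $2^{p+1}$ disjoint sets of size $p+1$. At $q=1/2$ it has $P\approx1-1/e$ and $I\ge2(p+1)/e$, and every influence is at most $2^{-p}$. Our results show that MaxCon functions are far more restricted:

| At $q=1/2$ | Minimal infeasible sets of size $\le p+1$ | MaxCon functions |
|---|---|---|
| Maximum total influence | $\Theta(p)$ | exactly $(2p+1)\binom{2p}{p}4^{-p}$ |
| Minimum of $\max_i\mathrm{Inf}_i$ when $\frac12\le P\le\frac45$ | at most $2^{-p}$ | between $\Omega(p^{-2})$ and $O(p^{-1})$ |
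| Points needed for a small constant error | $2^{\Theta(p)}$ | $2^{\Theta(\sqrt p)}$ |

### 2.3 Related work

Earlier analyses in robust fitting compare the influences of inliers and outliers [1, 2, 3], or compute influences by quantum methods [4]. Suter et al. [2] describe the relevant MBFs by the size bound of Section 2.2, and express the hope that general results on MBFs take stronger forms for this class. We know of no previous bound on the total influence of MaxCon functions, uniform in $n$, beyond those implied by that size bound. The general lower bound on the largest influence [7] is of order $(\log n)/n$, which vanishes as the data set grows.

The closest mathematical work is in discrete geometry. Non-degenerate LP-type problems partition the Boolean cube into subcubes (see Brise and Gärtner [8]). Clarkson [9] and Gärtner and Welzl [10] counted bases by their number of violators. Lemmas A.1 and A.2 below are versions of these known facts, proved here so as to cover degenerate data. Kalai [11] characterised the possible numbers of intersecting subfamilies of each size in a family of convex sets. The total influence depends only on those numbers, so Theorem 3.1 could in principle be derived from his characterisation. We have not seen this consequence drawn, and our proof does not use his theorem.

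We also borrow from the analysis of Boolean functions. O'Donnell and Servedio [12] bound the total influence of an MBF by the square root of its decision tree cost, and Theorem 3.1(c) is an inequality of that kind. Theorem 3.2 uses the inequality of O'Donnell, Saks, Schramm and Servedio [13]. We apply it to one query algorithm in the style of Clarkson [14] and Smyth [15], and to another that combines barycentric spanners [16] with cutting planes, which were used for query problems in [17]. Theorem 3.3 uses Friedgut's junta theorem [18] and Talagrand's random monotone formulas [19].

## 3. Bounds on the Influences

This section states the results. Complete proofs are in the supplementary material.

### 3.1 Structureless case

**Definition 3.1.** For $m\ge p$, the *structureless function* $\tau_m$ on $m$ points equals $1$ exactly on the subsets with more than $p$ points.

It arises in linear regression. Fit a polynomial of degree less than $p$ to the points $(i,i^p)$, $1\le i\le m$. Any $p$ of them can be interpolated and no $p+1$ can, so a small enough $\epsilon$ gives $\tau_m$. Its infeasibility probability and total influence are

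$$P_m=\Pr[\mathrm{Bin}(m,q)\ge p+1],\qquad I_m=(p+1)\binom{m}{p+1}q^p(1-q)^{m-p-1}.$$

### 3.2 General case

One might expect many overlapping structures to create far more influence than $\tau_m$ has. In fact they never create more.

**Theorem 3.1.** *Let $f$ be a MaxCon function of dimension $p$ with at least $k\ge0$ outliers, and let $q\in(0,1)$.*

*(a) We have*
$$I\le I_m,\qquad\text{where } m=\max\{k+p,\ \lfloor (p+1)/q\rfloor\}.$$
*The bound is attained by $\tau_m$, which has $m-p\ge k$ outliers.*

*(b) If $P=(1-\alpha)P_m+\alpha P_{m+1}$ for some integer $m\ge p$ and $\alpha\in[0,1]$, then $I\le(1-\alpha)I_m+\alpha I_{m+1}$.*

*(c) We have*
$$I\le\frac1q\sqrt{\frac{(p+1)P(1-P)}{1-q}}.$$

Part (b) shows that $\tau_m$ is also extremal among all data sets with the same infeasibility probability.

**Corollary 3.1.1.** *Under uniform sampling, every MaxCon function of dimension $p$ satisfies*
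$$I\le(2p+1)\binom{2p}{p}4^{-p}\sim2\sqrt{p/\pi},$$
*with equality for $\tau_{2p+1}$, the majority function on $2p+1$ bits.*

For line fitting with vertical residuals, the influences of any number of points thus sum to at most $15/8$.

### 3.3 The most influential point

A bounded total could still be shared among so many points that no single influence is measurable. The next theorem excludes this.

**Theorem 3.2.** *Let $q\in(0,1)$.*

*(a) Every MaxCon function of dimension $p$ satisfies*
$$\max_i\mathrm{Inf}_i\ge\frac{P(1-P)}{(1-q)(p+1)(2p+3)}.$$

*(b) For linear regression and $\gamma\in(0,1]$, let $F_\gamma$ be the probability that $x$ is feasible at tolerance $(1-\gamma)\epsilon$. Then*
$$\max_i\mathrm{Inf}_i\ge\frac{P\,F_\gamma}{3(1-q)\,p\ln(4p/\gamma)}.$$

*(c) For every $p$ there are regression data for which, at $q=1/2$, we have $P\ge1/2$, $F_1\ge1/5$ and $\max_i\mathrm{Inf}_i\le1/(p+1)$.*

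Deleting point $i$ lowers $P$ by exactly $q\,\mathrm{Inf}_i$. Parts (a) and (b) therefore bound from below the progress made by deleting the most influential point.

### 3.4 The number of points that matter

Two Boolean functions are *$\delta$-close* if they differ on at most a fraction $\delta$ of the cube.

**Theorem 3.3.** *There are absolute constants $C,c>0$ with the following properties.*

*(a) For $0<\delta<1$, every MaxCon function of dimension $p$ is $\delta$-close to a function of at most $2^{C\sqrt p/\delta}$ of its bits.*

*(b) For $p^{-1/2}\le\delta\le c$, some regression data set of dimension $p$ has a MaxCon function that is not $\delta$-close to any function of fewer than $2^{c\sqrt p/\delta}$ bits.*

## 4. Consequences for Robust Fitting

The numbers in this section are evaluations of the formulas above. No experiments are involved.

### 4.1 Choosing the sampling probability

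In [1], outliers were observed to separate best from inliers when $q$ is small. Theorem 3.1(a) limits what large $q$ can achieve on any data. If there are $k\ge1$ outliers and $q(k+p)\ge p+1$, then any $k$ points include one whose influence is at most

$$\frac{I_{k+p}}{k}=\binom{k+p}{p}q^p(1-q)^{k-1}.$$

The gap between outlier and inlier influences can be no larger. For $p=8$, $k=40$ and $q=1/2$, all the influences together sum to less than $1.1\times10^{-4}$.

### 4.2 Estimating all influences at once

For a sample $x$, put $Y_i=1/q$ if $i\in x$, $f(x)=1$ and $f(x^{\oplus i})=0$, and put $Y_i=0$ otherwise. Then $\mathbb EY_i=\mathrm{Inf}_i$ and $\mathbb EY_i^2=\mathrm{Inf}_i/q$.

A point with $Y_i\neq0$ lies in every infeasible subset of $x$. Hence one basis computation and at most $p+1$ feasibility tests give the whole vector $Y$. Averaging $N$ samples gives an expected squared error, summed over all $n$ points, of at most $I/(qN)$. For $p=8$ and $q=1/2$, Corollary 3.1.1 bounds this by $6.7/N$ for every $n$.

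### 4.3 Residuals that are not quasiconvex

Quasiconvexity cannot be dropped, even with two parameters. Fit a line by *orthogonal* distance to the vertices of a regular $M$-gon of circumradius $1$, where $M=2^\ell\ge4$ and each vertex is repeated $\ell$ times.

The polygon has width $2\cos(\pi/M)$. With any one vertex omitted, it fits in a strip of width $1+\cos(2\pi/M)=2\cos^2(\pi/M)$. So for $\epsilon=\cos^2(\pi/M)$, a subset is feasible exactly when it misses all copies of some vertex.

At $q=1/2$, each influence equals $(2/M)(1-1/M)^{M-1}$. As $\ell\to\infty$ we have $P\to1/e$, every influence tends to zero, and $I\ge2\ell/e$ is unbounded.

## 5. Conclusion

For quasiconvex residuals, the model dimension controls the influences much more tightly than the size of a basis suggests:

1. Structureless data maximise the total influence, which is of order $\sqrt p$ under uniform sampling.
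2. Unless the function is nearly constant, some point has influence at least inverse polynomial in $p$.
3. The number of points needed to decide feasibility up to a small constant error is $2^{\Theta(\sqrt p)}$ in the worst case.

One gap remains. For regression with slack, Theorem 3.2 fixes the order of the guaranteed largest influence up to a logarithm. In general it only places that order between $p^{-2}$ and $p^{-1}$, and we have not determined the exponent.

## Supplementary Material

Throughout, $z=1-q$.

### A.1 Partitioning the cube

For disjoint $B,V\subseteq[n]$, the *cell* $(B,V)$ consists of all $x$ with $B\subseteq x$ and $x\cap V=\emptyset$.

**Lemma A.1.** *For a MaxCon function $f$ of dimension $p$, the cube can be partitioned into cells $(B,V)$ with $|B|\le p+1$, on each of which $f$ is constant.*

*Proof.* For each non-empty feasible $x$ choose $\omega_x\in\bigcap_{i\in x}K_i$. Replace $K_i$ by the convex hull of those $\omega_x$ with $i\in x$. This preserves $f$ and makes every $K_i$ compact.

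Let $\rho_i$ be the distance to $K_i$, with $\rho_i\equiv1$ if $K_i$ is empty. By compactness there is $\kappa>0$ such that $\max_{i\in x}\rho_i\ge2\kappa$ on all of $\mathbb R^p$, for every infeasible $x$. Choose $\eta>0$ with $\eta\|\omega_x\|^2<\kappa$ for all the chosen points. For $\beta\in(0,\kappa)^n$ define

$$\psi_0(\theta)=\eta\|\theta\|^2,\qquad \psi_i=\psi_0+\rho_i+\beta_i,\qquad \Psi_x=\max_{i\in x\cup\{0\}}\psi_i .$$

Each $\Psi_x$ is strongly convex, so it has a unique minimiser $\theta_x$. Let $v_x$ be the minimum value. By construction, $f(x)=1$ exactly when $v_x\ge2\kappa$.

If $i\notin x$, the pair $(\theta_x,v_x)$ does not depend on $\beta_i$. With the other coordinates of $\beta$ fixed, the equation $\psi_i(\theta_x)=v_x$ therefore holds for at most one $\beta_i$. By Fubini's theorem we can fix $\beta$ so that

$$\psi_i(\theta_x)\ne v_x\qquad\text{for all } x \text{ and all } i\in[n]\setminus x. \tag{1}$$

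Put
$$B_x=\{i\in[n]:\psi_i(\theta_x)=v_x\},\qquad V_x=\{i\in[n]:\psi_i(\theta_x)>v_x\}.$$
By (1), $x$ lies in the cell $(B_x,V_x)$. We claim that this cell is exactly the set of $y$ with $(\theta_y,v_y)=(\theta_x,v_x)$.

If the two pairs are equal, then $B_y=B_x$ and $V_y=V_x$, so $y$ is in the cell. Conversely, let $y$ be in the cell. The same functions attain the maxima $\Psi_y$ and $\Psi_x$ at $\theta_x$, so $\Psi_y=\Psi_x$ near $\theta_x$. Thus $\theta_x$ is a local minimiser of $\Psi_y$, hence the global one, and the values agree. This proves the claim. It follows that the cells partition the cube and that $f$ is constant on each.

Finally, the convex sets $\{\psi_i<v_x\}$, $i\in x\cup\{0\}$, have no common point. By Helly's theorem, some $p+1$ or fewer of them have no common point. Let $y\subseteq x$ be the set of their non-zero indices. Then $v_y\ge v_x\ge\Psi_y(\theta_x)$, so $(\theta_y,v_y)=(\theta_x,v_x)$. Hence $B_x\subseteq y$, and $|B_x|\le p+1$. ∎

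In a sequence of independent Bernoulli($q$) bits, let $J$ be the number of zeros before the $(p+1)$-th one. Its distribution is

$$\nu_j=\Pr[J=j]=\binom{j+p}{p}q^{p+1}z^j,\qquad j\ge0.$$

**Lemma A.2.** *If $f$ has dimension $p$ and at least $k$ outliers, then there are numbers $\varphi_j\in[0,1]$, independent of $q$, such that $P=\sum_j\varphi_j\nu_j$ for all $q\in(0,1)$, and $\varphi_j=1$ for $j<k$.*

*Proof.* A cell of Lemma A.1 has probability

$$q^{|B|}z^{|V|}=q^{p+1}\cdot z^{|V|}(1-z)^{-(p+1-|B|)}.$$

Since $|B|\le p+1$, the factor multiplying $q^{p+1}$ is a power series in $z$ with non-negative coefficients. Sum separately over the infeasible and the feasible cells. This gives $P=q^{p+1}A_1(z)$ and $1-P=q^{p+1}A_0(z)$, where both series have non-negative coefficients and

$$A_0(z)+A_1(z)=(1-z)^{-(p+1)}=\sum_j\binom{j+p}{p}z^j .$$

So the coefficient of $z^j$ in $A_1$ is $\varphi_j\binom{j+p}{p}$ for some $\varphi_j\in[0,1]$.

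A feasible cell contains the subset $[n]\setminus V$, which forces $|V|\ge k$. Thus $A_0$ has no terms of degree below $k$, and $\varphi_j=1$ for $j<k$. ∎

### A.2 Proof of Theorem 3.1 and Corollary 3.1.1

We have $d\nu_j/dq=s_j\nu_j$, where

$$s_j=\frac{p+1}{q}-\frac{j}{z}$$

is decreasing in $j$. The power series above converge for $|z|<1$, so we may differentiate termwise to get $I=\sum_j\varphi_js_j\nu_j$. Also $P_m=\sum_{j<m-p}\nu_j$, and hence $I_m=\sum_{j<m-p}s_j\nu_j$. For every real $\lambda$ it follows that

$$(I-I_m)-\lambda(P-P_m)=\sum_j\big(\varphi_j-\mathbf 1[j<m-p]\big)(s_j-\lambda)\,\nu_j. \tag{2}$$

*(a)* Let $m_0=\lfloor(p+1)/q\rfloor$. Then $s_j\ge0$ exactly when $j<m_0-p$. Take $\lambda=0$ and $m=\max\{k+p,m_0\}$ in (2). There are three kinds of term:

- If $j\ge m-p$, then $\varphi_j\ge0$ and $s_j<0$.
- If $j<k$, then $\varphi_j-1=0$.
- If $k\le j<m-p$, then $j<m_0-p$, so $\varphi_j-1\le0$ and $s_j\ge0$.

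Every term is non-positive, so $I\le I_m$.

*(b)* Take $\lambda=s_{m-p}$. As $s_j$ is decreasing, every term of (2) is again non-positive. Moreover $P-P_m=\alpha\nu_{m-p}$ and $I_{m+1}-I_m=s_{m-p}\nu_{m-p}$. Therefore $I\le I_m+\alpha(I_{m+1}-I_m)$.

*(c)* The variable $J$ has mean $(p+1)z/q$ and variance $(p+1)z/q^2$. So $s_J$ has mean $0$ and variance $(p+1)/(q^2z)$. The variable $\varphi_J$ lies in $[0,1]$ and has mean $P$, so its variance is at most $P(1-P)$. Now apply Cauchy–Schwarz to $I=\mathrm{Cov}(\varphi_J,s_J)$.

For the corollary, take $q=1/2$ and $k=0$ in (a), which gives $I\le I_{2p+2}$. Here $s_{p+1}=0$, so $I_{2p+2}=I_{2p+1}=(2p+1)\binom{2p}{p}4^{-p}$. ∎

### A.3 Proof of Theorem 3.2

We use the following form of the inequality of [13], and include its standard proof to fix the constant.

**Lemma A.3.** *Suppose that a possibly randomised algorithm reads distinct bits of $x$ one at a time, stops almost surely, and outputs $h\in\{0,1\}$. Let $L$ be the expected number of ones it reads. Then*
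$$\mathrm{Cov}(f,h)\le(1-q)\,L\,\max_i\mathrm{Inf}_i .$$

*Proof.* By averaging we may assume that the algorithm is deterministic. Let it read $i_1,\dots,i_T$, so that $L=q\,\mathbb ET$. Let $y$ be an independent copy of $x$. Let $\xi^t$ agree with $x$ on $i_{t+1},\dots,i_T$ and with $y$ elsewhere. The pair $(\xi^0,h)$ has the same law as $(x,h)$, and $\xi^T=y$. Hence

$$\mathrm{Cov}(f,h)=\mathbb E\big[(h-\tfrac12)(f(\xi^0)-f(y))\big]\le\tfrac12\sum_{t\ge1}\Pr\big[t\le T,\ f(\xi^{t-1})\ne f(\xi^t)\big].$$

Condition on the first $t-1$ answers, with $t\le T$. Then $i_t$ is determined, $\xi^{t-1}$ has independent Bernoulli($q$) bits, and $\xi^t$ is obtained from it by resampling bit $i_t$. The conditional probability that $f$ changes is therefore $2q(1-q)\mathrm{Inf}_{i_t}$. Summing over $t$ gives the lemma. ∎

**Part (a).** We find the cell $(B,V)$ of $x$ in rounds. In each round, form $x'$ by copying the bits already read and sampling the others afresh. Let $(B',V')$ be the cell of $x'$, and read all unread bits of $x$ in $B'\cup V'$. If $x$ lies in this cell, output $f(x')$, which equals $f(x)$. Otherwise the round fails and we start another. Given the history before a round, $x$ and $x'$ are independent and identically distributed.

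*Cost of a round.* Flipping a bit that is not fixed by the cell of $x'$ does not change that cell. Hence the event $i\in B'\cup V'$ does not depend on $x'_i$. For unread $i$, conditionally on the history,

$$\Pr[i\text{ is read in this round and }x_i=1]=q\Pr[i\in B'\cup V']=\Pr[i\in B'].$$

A round therefore reads at most $p+1$ new ones in conditional expectation.

*Number of rounds.* In a failed round the two cells are disjoint, so $B\cap V'\ne\emptyset$ or $B'\cap V\neq\emptyset$. By symmetry these two events have the same conditional probability. An element of $B\cap V'$ has $x_i\ne x'_i$, so it was unread before the round and is read during it. The first event can thus occur in at most $|B|\le p+1$ rounds. It follows that the expected number of failed rounds is at most $2(p+1)$, and the expected number of rounds is at most $2p+3$.

So $L\le(p+1)(2p+3)$ and $h=f$. Lemma A.3 now gives (a).

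**Part (b).** A *search* runs through an ordered list of data points, reading bits as needed, and stops at the first point that belongs to $x$. Each search reads at most one new one. The algorithm has three steps.

*Step 1: find a spanning set.* Given $u_1,\dots,u_{l-1}$, search the points whose $a_i$ lies outside their span, in order of decreasing distance from that span. Let $u_l$ be the vector found and $\sigma_l$ its distance. When a search fails, we have a basis $u_1,\dots,u_d$ of $W=\mathrm{span}\{a_i:i\in x\}$, with $d\le p$.

If $d=0$, all residuals in $x$ are constant. One more search then determines $f(x)$, which we output. From now on assume $d\ge1$.

In the Gram–Schmidt basis of $W$, the $l$-th coordinate of each $a_i$ with $i\in x$ is at most $\sigma_l$ in absolute value. By Hadamard's inequality, any $d$ of these vectors have absolute determinant at most
$$d^{d/2}\prod_l\sigma_l=d^{d/2}\,|\det(u_1,\dots,u_d)|.$$

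*Step 2: improve it.* Search for a point with $a_i=\sum_lc_lu_l$ and some $|c_l|>2$. Exchange it for that $u_l$, and repeat. Each exchange more than doubles the absolute determinant, so there are at most $\frac d2\log_2d$ exchanges. Afterwards every point of $x$ has all $|c_l|\le2$.

*Step 3: cut.* Use as coordinates $y\in\mathbb R^d$ the signed residuals of the $d$ selected points. The map $\theta\mapsto y$ is onto. The signed residual of any point with $a_i\in W$ is an affine function of $y$, with linear coefficients $c_l$.

Let $Q_x$ be the set of $y$ at which every point of $x$ has residual at most $\epsilon$. The selected points belong to $x$, so $Q_x\subseteq Q_0=[-\epsilon,\epsilon]^d$. If $x$ is feasible at tolerance $(1-\gamma)\epsilon$, then $Q_x$ contains a cube of half-side $\gamma\epsilon/(2d)$, because $\sum_l|c_l|\le2d$.

Start with $Q=Q_0$. Search for a point with $a_i\in W$ whose residual at the centroid of $Q$ exceeds $\epsilon$. If there is none, output $0$. Otherwise intersect $Q$ with the slab on which that point has residual at most $\epsilon$, and repeat. Output $1$ as soon as
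$$\mathrm{vol}\,Q<\big(\gamma/(2d)\big)^d\,\mathrm{vol}\,Q_0 .$$

Grünbaum's theorem [20] states that a half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Each cut thus multiplies the volume by at most $1-1/e$, so there are at most $1+2.2\,d\ln(2d/\gamma)$ cuts. Altogether,

$$L\le p+\tfrac p2\log_2p+1+2.2\,p\ln(2p/\gamma)\le3p\ln(4p/\gamma).$$

The output is $0$ only when $x$ is feasible, so $fh=f$. Since $Q\supseteq Q_x$ throughout, the output is $0$ whenever $x$ is feasible at tolerance $(1-\gamma)\epsilon$. Therefore
$$\mathrm{Cov}(f,h)=P\cdot\Pr[h=0]\ge PF_\gamma,$$
and Lemma A.3 gives (b).

**Part (c).** Take the $p+1$ residuals
$$|\theta_1|,\ \dots,\ |\theta_p|,\qquad |\theta_1+\dots+\theta_p-(p+2)\epsilon|.$$
Any $p$ of them vanish simultaneously, but they cannot all be at most $\epsilon$. Repeat each one $\ell=\lceil\log_2(p+1)\rceil+1$ times. Then $\zeta=2^{-\ell}$ satisfies $\frac1{4(p+1)}<\zeta\le\frac1{2(p+1)}$.

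At $q=1/2$ we get $P=(1-\zeta)^{p+1}\in[\frac12,e^{-1/4}]$ and $F_1=1-P\ge\frac15$. Every influence equals $2\zeta(1-\zeta)^p\le\frac1{p+1}$. ∎

### A.4 Proof of Theorem 3.3

*(a)* Friedgut's theorem [18] (see also [5, Section 9.6]) states that a Boolean function with total influence $I$ at $q=1/2$ is $\delta$-close to a function of $2^{O(I/\delta)}$ bits. Apply Corollary 3.1.1.

*(b)* We take $c\le1/8$, so that $p\ge64$. Let $w$ be an integer with $\sqrt p\le w\le p/4$, and let $T_1,\dots,T_M$ be $w$-element subsets of $[p]$, all to be chosen below.

*The data.* With $\epsilon=1$, use the $p+M$ residuals

$$|\theta_l-2|\quad(1\le l\le p),\qquad\Big|\frac2{w-1}\sum_{l\in T_j}\theta_l-1\Big|\quad(1\le j\le M).$$

They impose $1\le\theta_l\le3$ and $0\le\sum_{l\in T_j}\theta_l\le w-1$, respectively. Write a subset of the data as $(X,y)$, with $X\subseteq[p]$ and $y\in\{0,1\}^M$.

If $T_j\subseteq X$ and $y_j=1$ for some $j$, the subset is infeasible. Otherwise the indicator vector of $X$ is a model that fits it. Let $U_j$ be the event that $j$ is the only index with $T_j\subseteq X$. These events are disjoint, each has probability at most $2^{-w}$, and $f=y_j$ on $U_j$.

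*Choosing the sets.* Let $t_0=\lceil p/2\rceil$, and consider the integers $t$ with $t_0\le t\le t_0+p/w$. There are at least $p/w$ of them, and each is at most $p/2+1+\sqrt p\le3p/4$. By Stirling's formula, $\Pr[|X|=t]\ge c_1/\sqrt p$ for each, where $c_1\in(0,1]$ is an absolute constant.

A uniformly random $w$-set lies in a given $t$-set with probability $\pi_t=\binom tw/\binom pw\le(3/4)^w\le\frac12$. Also

$$1\le\frac{\pi_{t+1}}{\pi_t}=1+\frac{w}{t+1-w}\le1+\frac{4w}p .$$

With $M=\lceil1/\pi_{t_0}\rceil$, it follows that $1\le M\pi_t\le2e^4$ throughout the range.

Choose the $T_j$ independently and uniformly. Since $1-\pi\ge4^{-\pi}$ for $0\le\pi\le\frac12$, a given $t$-set contains exactly one of them with probability
$$M\pi_t(1-\pi_t)^{M-1}\ge4^{-2e^4}.$$
By averaging, some choice of the sets satisfies

$$\sum_j\Pr[U_j]\ge c_2\sqrt p/w,\qquad\text{where } c_2=4^{-2e^4}c_1 .$$

*The lower bound.* Let $g$ depend on at most $N$ bits. If $y_j$ is not among them, then $g\neq f$ with conditional probability $\frac12$ on $U_j$. Thus

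$$\Pr[g\ne f]\ge\tfrac12\big(c_2\sqrt p/w-N2^{-w}\big).$$

Take $w=\lfloor c_2\sqrt p/(4\delta)\rfloor$. For $p^{-1/2}\le\delta\le c_2/8$, this satisfies $\sqrt p\le w\le p/4$ and $\delta\ge1/w$. If $g$ is $\delta$-close to $f$, then

$$N\ge2\delta\,2^w\ge2^{w+1}/w\ge2^{w/2}\ge2^{c_2\sqrt p/(16\delta)}.$$

This proves (b) with $c=c_2/16$. ∎
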